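\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{model}{Model}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the condition number bounds for conjugate gradients in crossed effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crossed random effects models lead to large sparse precision matrices, which the conjugate gradient (CG) method handles well when their preconditioned spectrum clusters. Pandolfi, Papaspiliopoulos and Zanella proved such clustering for random biregular designs, through a chain of matrix comparisons followed by the spectral gap theorem of Brito, Dumitriu and Harris. We give a short proof of their bound, with a smaller constant, that assumes neither ingredient. One Rayleigh quotient replaces the matrix comparisons. The spectral gap is proved by a reduced form of the polynomial method of Chen, Garza-Vargas, Tropp and van Handel, in which one explicit polynomial takes the place of smooth test functions and distributions. The same Rayleigh quotient covers any number $K$ of factors. We show that the companion bound for $K\ge3$ is false as originally stated, and we prove it with $K-1$ in place of $\sqrt{K-1}$, which is optimal.
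\end{abstract}

\section{Introduction}

Mixed models with crossed factors describe data indexed by several categorical variables at once, such as ratings indexed by users and products. Fitting them requires repeated linear solves with a $p\times p$ precision matrix
\begin{equation}\label{eq:Q}
Q=T+\tau V^TV,
\end{equation}
where $T$ is diagonal and $V$ is a sparse design matrix. A CG iteration is cheap for such matrices, so the cost depends on how many iterations are needed.

\citet{ppz}, henceforth PPZ, study this question through the Jacobi preconditioned matrix $\bar Q=\Diag(Q)^{-1/2}Q\Diag(Q)^{-1/2}$. Write $\bar\mu_1\le\dots\le\bar\mu_p$ for its eigenvalues and $\kappa_{i,j}=\bar\mu_j/\bar\mu_i$ for its effective condition numbers. Their main result on random designs, Theorem~4, concerns two factors whose levels are joined by a uniformly random bipartite graph with degrees $d_1$ and $d_2$. It says that, for any $\epsilon_p\to0$,
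\begin{equation}\label{eq:ppz}
\kappa_{3,p-2}\le\frac{1+\gamma+\epsilon_p}{1-\gamma-\epsilon_p},
\qquad \gamma=\frac1{\sqrt{d_1}}+\frac1{\sqrt{d_2}},
\end{equation}
with probability tending to one. The degrees are fixed, and the denominator is understood to be positive. Most of the difficulty lies in a result that the proof quotes: the biregular version of Friedman's second eigenvalue theorem, due to \citet{bdh}.

We prove \eqref{eq:ppz} in full, including that eigenvalue bound. The reduction to the graph takes one application of the min-max principle at each end of the spectrum. The graph estimate takes a trace identity, a count in which only cycles matter, and an inequality for the derivative of a polynomial. These are applied to the test function
\[
\psi(x)=\bigl(1-(1-x^s)^n\bigr)^{\lceil\log N\rceil},
\]
where $s,n$ are constants and $N$ is the sample size. The strategy is that of \citet{cgtv}. The choice of $\psi$ lets us stop after the first of their three steps.

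PPZ also state a bound for $K$ factors, their Theorem~6. For $K\ge3$ it cannot be proved as stated, since we give counterexamples. Our reduction yields the best possible corrected version. All references to PPZ are to the arXiv text.

Section~\ref{sec:tools} lists the three classical facts that we quote, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:spectral} states the results. Section~\ref{sec:comparison} compares the argument with earlier ones, and Section~\ref{sec:discussion} describes its limits. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Review of classical tools}\label{sec:tools}

\paragraph{The min-max principle.}
Consider a symmetric matrix with eigenvalues $\mu_1\le\dots\le\mu_p$ and a subspace defined by $j$ linear equations. If the Rayleigh quotient is at least $c$ on the subspace, then $\mu_{j+1}\ge c$. If it is at most $c$ there, then $\mu_{p-j}\le c$ \citep[Section 4.2]{hj}.

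\paragraph{A.~Markov's inequality.}
Every real polynomial $F$ of degree at most $L$ satisfies
\begin{equation}\label{eq:markov}
\max_{[0,\alpha]}|F'|\le\frac{2L^2}{\alpha}\max_{[0,\alpha]}|F|
\end{equation}
for all $\alpha>0$ \citep[Section 5.1]{be}.

\paragraph{The configuration model.}
Call $N$ \emph{admissible} if $d_1$ and $d_2$ divide it. Independently for $k=1,2$, allocate $N$ labelled objects uniformly at random to $N/d_k$ labelled groups of size $d_k$. Regard the groups as vertices, and each object as an edge between its two groups. For fixed $d_1,d_2$, the probability that this bipartite multigraph is simple tends to $\exp\{-(d_1-1)(d_2-1)/2\}>0$ \citep{bbk,bender}. Every simple biregular graph arises from exactly $N!$ pairs of allocations, so conditioning on simplicity gives the uniform law.

\section{Crossed effects models}\label{sec:model}

We work with the model of PPZ.

\begin{model}[Random intercepts]\label{mdl}
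There are $N$ observations and $K\ge2$ factors. Factor $k$ has $G_k$ levels, all of which are observed. The matrix $V_k\in\{0,1\}^{N\times G_k}$ has a single $1$ in each row, marking the level of that observation, and $V_0=\one_N$. The response is
\[
y\mid\theta\sim\mathcal N\Bigl(\sum_{k=0}^KV_k\theta_k,\ \tau^{-1}I_N\Bigr).
\]
The coordinates of $\theta=(\theta_0,\dots,\theta_K)$ have independent Gaussian priors, except that the intercept $\theta_0$ may have a flat one.
\end{model}

The conditional posterior precision of $\theta$ is \eqref{eq:Q}, with $V=[V_0|\cdots|V_K]$ and $p=1+\sum_kG_k$. The prior precision $T$ is diagonal and nonnegative.

\subsection{Dependence between factors}

Let $H_k$ be the space of vectors in the range of $V_k$ whose entries sum to zero. For distinct $k,h\ge1$, the \emph{maximal correlation} $\rho_{kh}$ is the least nonnegative number such that
\[
|f^Tf'|\le\rho_{kh}\|f\|\,\|f'\|\qquad\text{for all }f\in H_k,\ f'\in H_h .
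\]
Let $R$ be the $K\times K$ matrix with these entries and zero diagonal.

This is the quantity that PPZ express through graphs. Indeed, $E_k=V_k(V_k^TV_k)^{-1/2}$ has orthonormal columns, and $E_k^TE_h$ is the off-diagonal block of the normalized adjacency matrix of the pair $(k,h)$. Its largest singular value is $1$, with singular vectors proportional to $E_k^T\one_N$ and $E_h^T\one_N$. The maps $E_k$ and $E_h$ carry the orthogonal complements of these vectors isometrically onto $H_k$ and $H_h$. Hence $\rho_{kh}$ is the second singular value of $E_k^TE_h$.

\section{Spectral analysis}\label{sec:spectral}

\subsection{A bound for every design}

The first result contains all the linear algebra that concerns $\bar Q$.

\begin{theorem}\label{thm:det}
Under Model~\ref{mdl}, let $\lambda$ be the largest eigenvalue of $R$. Then $\bar\mu_{K+1}\ge1-\lambda$ and $\bar\mu_{p-1}\le1+\lambda$. In particular, if $\lambda<1$,
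\[
\kappa_{K+1,p-2}\le\kappa_{K+1,p-1}\le\frac{1+\lambda}{1-\lambda}.
\]
\end{theorem}

Only one large eigenvalue has to be discarded, where PPZ discard two, and the outlying eigenvalues need not be located.

\subsection{The case \texorpdfstring{$K=2$}{K=2}}\label{sec:two}

With two factors, $\lambda=\rho_{12}$. We view the levels as vertices and the observations as edges, and we suppose that every level of factor $k$ has degree $d_k$. Put
\[
q_k=d_k-1,\qquad q=q_1q_2,\qquad \Delta=d_1d_2,\qquad
\rho_*=\frac{\sqrt{q_1}+\sqrt{q_2}}{\sqrt\Delta}.
\]
Then $\rho_*<\gamma$ and $1-\rho_*^2=(\sqrt q-1)^2/\Delta$.

\begin{theorem}\label{thm:random}
Fix $d_1\ge d_2\ge2$ with $d_1\ge3$, and fix $\rho\in(\rho_*,1)$. Draw the design from the configuration model, or uniformly among simple biregular graphs. With probability $1-O(N^{-1/2}\log^8N)$ we have $\rho_{12}<\rho$, and hence
\[
\kappa_{3,p-1}\le\frac{1+\rho}{1-\rho}\qquad\text{simultaneously for all $T$ and $\tau$.}
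\]
\end{theorem}

\begin{corollary}[Theorem 4 of PPZ]\label{cor:ppz}
Fix $d_1,d_2$, and let $\epsilon_p\to0$ with $\gamma+\epsilon_p<1$. For a uniformly random biregular design, \eqref{eq:ppz} holds with probability tending to one.
\end{corollary}

Theorem~\ref{thm:random} rests on three lemmas. In all of them the degrees are as in the theorem, $N$ is admissible, and expectations refer to the configuration model.

Let $\sigma_1\ge\dots\ge\sigma_{G_1}$ be the singular values of $B=V_1^TV_2$, and set $x_i=\sigma_i^2/\Delta\in[0,1]$. Thus $x_1=1$ and $x_2=\rho_{12}^2$. Define
\[
x(u)=\frac{q_1+q_2+\sqrt q\,(u+u^{-1})}{\Delta},
\]
and choose $u_i\in\mathbb C\setminus\{0\}$ with $x(u_i)=x_i$. The power sums of the $u_i$ can be read from the $N\times N$ matrix
\[
W=(V_1V_1^T-I)(V_2V_2^T-I).
\]
Here $V_kV_k^T-I$ marks the pairs of distinct observations that share a level of factor $k$, so $W$ makes two steps of a non-backtracking walk.

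\begin{lemma}\label{lem:trace}
For every $m\ge1$,
\[
q^{m/2}\sum_{i=2}^{G_1}(u_i^m+u_i^{-m})=\tr W^m-q^m-1-N\beta_m,
\]
where $\beta_m$ depends only on $m,d_1,d_2$ and $|\beta_m|\le q^{m/2}$.
\end{lemma}

The next lemma is the only combinatorial step.

\begin{lemma}\label{lem:count}
Let $1\le m\le D$ and $g(z)=\prod_{j=0}^{2D-1}(1-jz)$. For $N\ge2D$, the quantity $g(1/N)\,\EE\tr W^m$ is a polynomial in $1/N$ of degree at most $2D$, with constant term $\sum_{j\mid m}q^j$.
\end{lemma}

The divisor $j=m$ cancels the term $q^m$ in Lemma~\ref{lem:trace}, and all other divisors are at most $m/2$. To exploit this, for a real polynomial $\psi$ let $\|\psi\|_*$ be the sum of the absolute values of the coefficients of the Laurent polynomial $\psi(x(u))$. This norm satisfies
\begin{equation}\label{eq:norm}
\|\psi_1\psi_2\|_*\le\|\psi_1\|_*\|\psi_2\|_*,\qquad \|x\|_*=\rho_*^2 .
\end{equation}

\begin{lemma}\label{lem:poly}
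Let $\psi$ have degree $D\ge1$ and satisfy $0\le\psi\le1$ on $[0,1]$. Put $L=2D+1$. For $N\ge2\Delta L^2$,
\[
\EE\sum_{i=2}^{G_1}\psi(x_i)\le4N\|\psi\|_*+\frac{32\Delta^2L^8}{N}.
\]
\end{lemma}

It then suffices to find such a $\psi$ of degree $O(\log N)$, with $\|\psi\|_*\le N^{-2}$, that is at least of order $N^{-1/2}$ on $[\rho^2,1]$. The polynomial in the introduction has these properties.

\subsection{The case \texorpdfstring{$K>2$}{K>2}}

Let $r=\max_{k\ne h}\rho_{kh}$. The row sums of $R$ are at most $(K-1)r$, so Theorem~\ref{thm:det} has the following immediate consequence.

\begin{corollary}\label{cor:K}
If $(K-1)r<1$, then
\begin{equation}\label{eq:K}
\kappa_{K+1,p-2}\le\frac{1+(K-1)r}{1-(K-1)r}.
\end{equation}
\end{corollary}

For designs in which every pair of factors forms a connected graph, Theorem~6 of PPZ is this statement with $\sqrt{K-1}\,r$ in place of $(K-1)r$. The two agree when $K=2$. For larger $K$, the proof of their Lemma~2 bounds the squared norm of a sum of $K-1$ vectors by the sum of their squared norms, which omits a factor $K-1$. The statement itself fails on a design that PPZ introduce for another purpose in their Example~3.

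\begin{example}
Take $K=N=3$, and let factor $k$ have two levels that separate observation $k$ from the other two. Then $p=7$, and each pair of factors forms a path. The spaces $H_k$ are spanned by coplanar unit vectors $w_k$ at angles of $120^\circ$, so $r=1/2$. Since $\sqrt2\,r<1$, Theorem~6 of PPZ would give $\kappa_{4,5}\le3+2\sqrt2$ for every $T$.

Write $J_n=\one_n\one_n^T/n$. At $T=0$, the nonzero eigenvalues of $\bar Q$ are those of
\[
\sum_{k=0}^3E_kE_k^T=4J_3+\sum_{k=1}^3w_kw_k^T=4J_3+\tfrac32(I-J_3).
\]
As $T\to0$, the spectrum of $\bar Q$ therefore tends to $(0,0,0,0,\frac32,\frac32,4)$, and $\kappa_{4,5}\to\infty$.
\end{example}

The failure persists for large designs and weak dependence. In fact, \eqref{eq:K} is attained in the limit.

\begin{proposition}\label{prop:sharp}
Let $K\ge2$, and let $r\in(0,1/(K-1))$ be rational. There are designs with arbitrarily large $p$ and all $\rho_{kh}=r$ for which $\kappa_{K+1,p-2}$ tends to the right side of \eqref{eq:K} as $T\to0$.
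\end{proposition}

\section{Comparison with existing works}\label{sec:comparison}

PPZ remove the intercept by interlacing, compare the remaining matrix with a rescaled adjacency matrix, and then treat $K=2$ and $K>2$ separately. Theorem~\ref{thm:det} replaces these steps. Controlling a sum of subspaces through the matrix of their pairwise cosines is a familiar device; see for instance \citet{kassabov}. \citet{ks} give related spectral bounds for diagonal and SSOR preconditioners, also for random biregular designs.

The threshold $\rho_*$ for random biregular graphs is due to \citet{bdh}. They adapt the proof by \citet{bordenave} of the theorem of \citet{friedman}. That route excludes small dense subgraphs called tangles, decomposes powers of the non-backtracking matrix, and enumerates long walks according to their number of cycles. None of these steps is needed here.

The simplest earlier approach that we know, and the closest to ours, is the polynomial method of \citet{cgtv}, surveyed by \citet{vh}. It was developed for independent random permutations. It has since been applied to free products of finite groups \citep{bj} and to a degree regular block model \citep{block}. The original argument has three steps:
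\begin{enumerate}
\item Rationality in $1/N$ and Markov's inequality give a first-order expansion of expected traces of polynomials, with a controlled error.
\item Chebyshev series and Fourier analysis extend the expansion to smooth functions, so that its first-order term becomes a compactly supported distribution.
\item The support of that distribution is located from the growth of its moments, which is estimated using operators on the free group.
\end{enumerate}
The interpolation in Lemma~\ref{lem:poly} is their first step; the passage from a grid to an interval goes back to \citet{ez}. Our simplification is to dispense with the other two. The first-order term is bounded by a geometric series, and the submultiplicativity in \eqref{eq:norm} makes it negligible for an explicit polynomial. The argument also works directly in the configuration model, so it needs no contiguity theorem.

The remaining ingredients have their own history. Lemma~\ref{lem:trace} is a trace form of the Ihara--Bass formula \citep{hashimoto,bass}. The count in Lemma~\ref{lem:count} follows the pattern of \citet{bs} and \citet{nica}; see \citet{dz} for non-backtracking cycles in biregular graphs. Composing powers with complements to sharpen a threshold is the amplification technique of \citet{ms} and \citet{valiant}. We have not seen it used for the present purpose.

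\section{Discussion}\label{sec:discussion}

The shorter argument gives up some of what the full polynomial method offers. \citet{cgtv} treat arbitrary noncommutative polynomials and obtain a failure probability $O(1/N)$ in their model. We treat one matrix and obtain a weaker rate, which is enough for \eqref{eq:ppz}. Like PPZ, we bound effective condition numbers and do not derive iteration counts from them.

For $K$ independent uniform allocations with common degree $d\ge3$, Theorem~\ref{thm:random} and a union bound give $r<2/\sqrt d$ with probability tending to one. Corollary~\ref{cor:K} then applies when $d>4(K-1)^2$. PPZ deduce the milder condition $d>4(K-1)$ from their Theorem~6. We do not decide whether it suffices for random designs. By Proposition~\ref{prop:sharp}, a proof would have to use more than the pairwise correlations.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
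For $\theta\in\RR^p\setminus\{0\}$ put $f_k=V_k\theta_k$. Each $V_k^TV_k$ is diagonal, so the Rayleigh quotient of $\bar Q$ at $\Diag(Q)^{1/2}\theta$ is
\begin{equation}\label{eq:rayleigh}
\frac{\theta^TT\theta+\tau\bigl\|\sum_{k=0}^Kf_k\bigr\|^2}{\theta^TT\theta+\tau\sum_{k=0}^K\|f_k\|^2}.
\end{equation}
For $k\ge1$, let $\tilde f_k\in H_k$ be $f_k$ minus its mean. Expanding the square gives
\begin{equation}\label{eq:cross}
\biggl|\,\Bigl\|\sum_{k\ge1}\tilde f_k\Bigr\|^2-\sum_{k\ge1}\|\tilde f_k\|^2\biggr|
\le\sum_{k\ne h}\rho_{kh}\|\tilde f_k\|\,\|\tilde f_h\|
\le\lambda\sum_{k\ge1}\|\tilde f_k\|^2 .
\end{equation}

Suppose that $f_1,\dots,f_K$ all have mean zero, which imposes $K$ linear equations. They are then orthogonal to the constant vector $f_0$, so \eqref{eq:cross} shows that \eqref{eq:rayleigh} is at least $1-\lambda$.

Suppose instead that $\sum_{k\ge0}f_k$ has mean zero, which imposes one equation. This sum then equals $\sum_{k\ge1}\tilde f_k$. Since $\|\tilde f_k\|\le\|f_k\|$, \eqref{eq:cross} shows that \eqref{eq:rayleigh} is at most $1+\lambda$. The min-max principle gives both claims.
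\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Write $W=I+XCX^T$, where $X=[V_1|V_2]$ and $C=\left(\begin{smallmatrix}-I&B\\0&-I\end{smallmatrix}\right)$. By the binomial theorem and cyclicity of the trace,
\[
\tr W^m=N-G_1-G_2+\tr\,(I+CX^TX)^m,
\qquad
I+CX^TX=\begin{pmatrix}BB^T-q_1I&q_2B\\-B^T&-q_2I\end{pmatrix}.
\]
A singular value decomposition of $B$ splits the last matrix into $G_2-G_1$ scalar blocks $-q_2$ and the blocks
\[
\begin{pmatrix}\sigma_i^2-q_1&q_2\sigma_i\\-\sigma_i&-q_2\end{pmatrix},\qquad i=1,\dots,G_1 .
\]
The $i$th block has determinant $q$ and trace $\sigma_i^2-q_1-q_2=\sqrt q\,(u_i+u_i^{-1})$, so its eigenvalues are $\sqrt q\,u_i^{\pm1}$. For $i=1$ the trace is $q+1$, and they are $q$ and $1$. As $G_k=N/d_k$, the identity follows with
\[
\beta_m=\Bigl(1-\frac1{d_1}-\frac1{d_2}\Bigr)+\Bigl(\frac1{d_2}-\frac1{d_1}\Bigr)(-q_2)^m .
\]
The two coefficients are nonnegative with sum at most $1$, and $1\le q_2\le\sqrt q$. Hence $|\beta_m|\le q^{m/2}$.
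\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The trace of $W^m$ counts the closed walks $(i_1,l_1,\dots,i_{2m},l_{2m})$, with $i_{2m+1}=i_1$, in which $l_t$ is a level shared by the distinct observations $i_t$ and $i_{t+1}$. This level belongs to factor~1 for odd $t$ and to factor~2 for even $t$. The \emph{shape} of a walk is obtained by renaming its observations, and its levels of each factor, in order of first appearance. For given $m$, only finitely many shapes occur over all designs.

A shape traces a connected bipartite multigraph, say with $n_0\le2m$ edges and with $n_1$ and $n_2$ vertices on the two sides. Write $(a)_j=a(a-1)\cdots(a-j+1)$. There are $(N)_{n_0}(G_1)_{n_1}(G_2)_{n_2}$ ways to label the shape with actual observations and levels. The allocation for factor $k$ agrees with a given labelling with probability $\prod_v(d_k)_{\deg v}/(N)_{n_0}$, where $v$ runs over side $k$. The expected number of walks of this shape is therefore
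\begin{equation}\label{eq:shape}
\frac{(N/d_1)_{n_1}(N/d_2)_{n_2}}{(N)_{n_0}}\ \prod_{k=1}^2\ \prod_{v\text{ on side }k}(d_k)_{\deg v}.
\end{equation}

Every vertex has degree at least two, so $n_1+n_2\le n_0$. Multiplying \eqref{eq:shape} by $(N)_{2D}$ gives a polynomial in $N$ of degree at most $2D+n_1+n_2-n_0\le2D$. Since $g(1/N)=(N)_{2D}/N^{2D}$, this proves the first claim.

Only shapes with $n_1+n_2=n_0$ contribute to the constant term. All their degrees equal two, so the multigraph is a cycle of some length $2j$ (a double edge if $j=1$). The walk cannot reverse, so it goes round the cycle $m/j$ times. There is thus exactly one such shape for each divisor $j$ of $m$. For this shape, \eqref{eq:shape} tends to $\Delta^{-j}(d_1q_1)^j(d_2q_2)^j=q^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Keep $\psi$ fixed, and let $\Phi(N)$ be the expectation in the statement.

\emph{1. The two leading terms.}
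Write $\psi(x(u))=c_0+\sum_{m=1}^Dc_m(u^m+u^{-m})$, so that $\|\psi\|_*=|c_0|+2\sum_{m\ge1}|c_m|$. By Lemma~\ref{lem:trace},
\begin{equation}\label{eq:Phi}
\Phi(N)=aN+b+\sum_{m=1}^D\frac{c_m}{q^{m/2}}\Bigl(\EE\tr W^m-\sum_{j\mid m}q^j\Bigr),
\end{equation}
where
\[
a=\frac{c_0}{d_1}-\sum_{m=1}^D\frac{c_m\beta_m}{q^{m/2}},
\qquad
b=-c_0+\sum_{m=1}^D\frac{c_m}{q^{m/2}}\Bigl(-1+\sum_{j\mid m,\ j<m}q^j\Bigr).
\]
Proper divisors of $m$ are at most $m/2$ and $q\ge2$, so the innermost sum lies in $[0,2q^{m/2}]$. Hence $|a|,|b|\le\|\psi\|_*$.

By \eqref{eq:Phi} and Lemma~\ref{lem:count}, there is a polynomial $F$ of degree at most $L$ such that
\[
F(1/N)=g(1/N)\,\Phi(N)/N\qquad\text{for all admissible }N\ge2D,
\]
and $F(z)=g(z)(a+bz)+O(z^2)$ as $z\to0$. Since $g(0)=1$ and $|g'(0)|\le2D^2$,
\[
|F(0)|\le\|\psi\|_*,\qquad |F'(0)|\le(1+2D^2)\|\psi\|_* .
\]

\emph{2. The remainder.}
Because $0\le\Phi(N)\le N$, all the values $F(1/N)$ above lie in $[0,1]$. Put $\alpha=1/(2\Delta L^2)$ and $S=\max_{[0,\alpha]}|F|$. The points $1/(\Delta j)$, for integers $j\ge2L^2$, decrease from $\alpha$ to $0$ with gaps at most $\Delta\alpha^2$, and $|F|\le1$ at each of them. By \eqref{eq:markov},
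\[
S\le1+\frac{\Delta\alpha^2}{2}\cdot\frac{2L^2}{\alpha}\,S=1+\frac S2 .
\]
So $S\le2$, and two applications of \eqref{eq:markov} give $|F''|\le32\Delta^2L^8$ on $[0,\alpha]$.

For $N\ge1/\alpha$ we have $1+2D^2\le N$ and $g(1/N)\ge1-2D^2/N\ge1/2$. Taylor's theorem now yields
\[
\Phi(N)\le2N\,F(1/N)\le2N\Bigl(2\|\psi\|_*+\frac{16\Delta^2L^8}{N^2}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\phi(x)=1-(1-x^s)^n$, where $s$ is a positive integer and $n=\lceil\rho^{-2s}\rceil$. Then $\phi$ maps $[0,1]$ into itself, and
\[
\phi(x)\ge1-e^{-nx^s}\ge1-e^{-1}>e^{-1/2}\qquad\text{for }x\in[\rho^2,1].
\]
By the binomial theorem and \eqref{eq:norm},
\[
\|\phi\|_*\le(1+\rho_*^{2s})^n-1\le\exp\{2(\rho_*/\rho)^{2s}\}-1 .
\]
Fix $s$ so large that $\|\phi\|_*\le e^{-2}$.

Given $N$, take $\psi=\phi^{\lceil\log N\rceil}$. Its degree is $O(\log N)$, it satisfies $\|\psi\|_*\le N^{-2}$, and it is at least $(eN)^{-1/2}$ on $[\rho^2,1]$. Recall that $x_2=\rho_{12}^2$. For large $N$, Lemma~\ref{lem:poly} gives
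\[
\PP(\rho_{12}\ge\rho)\le\sqrt{eN}\ \EE\sum_{i=2}^{G_1}\psi(x_i)=O(N^{-1/2}\log^8N)
\]
in the configuration model. Conditioning on simplicity multiplies this bound by at most a constant. Theorem~\ref{thm:det} gives the statement about $\kappa_{3,p-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ppz}]
Order the factors so that $d_1\ge d_2$. The hypothesis forces $\gamma\le1$, so $d_2\ge2$ and $d_1\ge4$. Apply Theorem~\ref{thm:random} with any $\rho\in(\rho_*,\gamma)$. For large $p$ we have $\rho\le\gamma+\epsilon_p<1$. The claim follows because $\kappa_{3,p-2}\le\kappa_{3,p-1}$ and $(1+t)/(1-t)$ increases on $[0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $M\ge3$, and take independent random vectors $Y\in\{1,\dots,K\}^K$ and $Z\in\{1,\dots,M\}^K$ as follows. With probability $(K-1)r$, $Y$ is a uniform permutation; otherwise its coordinates are independent and uniform. With probability $r$, the coordinates of $Z$ share one uniform value; otherwise they are independent and uniform. Let $(Y_k,Z_k)$ be the level of factor $k$. This law has rational probabilities, so it is the empirical law of a design with $p=1+K^2M$.

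All levels are equally frequent. For distinct $k,h\ge1$, the block $E_k^TE_h$ is therefore the matrix of conditional probabilities
\[
\bigl(J_K-r(I-J_K)\bigr)\otimes\bigl(J_M+r(I-J_M)\bigr).
\]
This symmetric matrix has a simple eigenvalue $1$, with constant eigenvector. Its other eigenvalues are $-r$, $-r^2$ and $r$, the last with multiplicity $M-1\ge2$. Hence $\rho_{kh}=r$.

Now set $T=0$, so that $\bar Q$ has blocks $E_k^TE_h$ for $0\le k,h\le K$. If $w$ is an eigenvector of the displayed matrix with eigenvalue $c\ne1$, then $(0,w,\dots,w)$ is an eigenvector of $\bar Q$ with eigenvalue $1+(K-1)c$. The relations $V_k\one_{G_k}=V_0$ give $K$ zero eigenvalues, and $\Diag(Q)^{1/2}\one_p$ has eigenvalue $K+1$. Consequently
\[
\bar\mu_{K+1}\le1-(K-1)r,\qquad \bar\mu_{p-2}\ge1+(K-1)r .
\]
Theorem~\ref{thm:det} and continuity of the eigenvalues in $T$ give the reverse inequalities, and the limit follows.
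\end{proof}

\end{document}
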